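# The Critical Radius of Deterministic Lateral Displacement for Brownian Particles in Eddy-Free Periodic Pillar Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic lateral displacement (DLD) device sorts particles in the Stokes flow through an array of pillars with row shift $\delta$. Its performance depends on the critical radius above which particles follow the rows instead of the flow, and on how diffusion degrades this threshold.

We determine both for the steric model, in which the centre of a particle of small radius $r$ is advected by the undisturbed planar flow, diffuses, and is reflected at distance $r$ from the pillars. We assume that the only stagnation points are two nondegenerate ones on each pillar, and we verify this for thin circular pillars. At large Péclet number the migration direction follows an explicit staircase. For $\mathrm{Pe}^{-1+a}\le\delta\le \mathrm{Pe}^{-a}$, with $a>0$ fixed, we obtain the whole separation curve asymptotically in closed form. For mirror-symmetric pillars and small shifts $\delta\ge\mathrm{Pe}^{-1+a}$, the squared critical radius is asymptotically proportional to $\delta+(2b\log \mathrm{Pe}/\mathrm{Pe})^{1/2}$, where $b$ is the circulation along a separatrix. No shift in this range brings the critical radius below the order $(\log \mathrm{Pe}/\mathrm{Pe})^{1/4}$.

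*Keywords:* Stokes equations, perforated domains, deterministic lateral displacement, reflected diffusion, ladder heights

## 1. Introduction

In a DLD device, large particles are bumped along the tilted rows of a pillar array while small ones cross the rows with the fluid [3]. The method has been taken down to nanoparticles [4], for which Brownian motion competes with bumping. Xin, Xie, Zhang, Gong and Xu [1] constructed a solver for the pore-scale flow that is robust in the number of pillars, and [2] continues this work for variable geometries. The purpose of computing the flow is to predict which particles the device separates. This paper addresses that question.

We use the planar array of [1], with unit pitch and unit mean flow along the $x_1$-axis. A particle has radius $r$ and diffusivity $1/\mathrm{Pe}$. Its long-time trajectory has a slope $\alpha$. The value $\alpha=0$ means that it follows the flow, and $\alpha=\delta$ that it follows the rows.

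The difficulty is that $\alpha$ is decided by rare events. A particle that slips through a row travels about $1/\delta$ columns before it meets the next one. A slip probability of order $\delta$ per column therefore changes $\alpha$ at leading order. Each slip is decided next to a no-slip wall, near a point where the velocity vanishes to second order.

Our main result, Theorem 2, resolves this competition for eddy-free flows (hypothesis (H) below). For $\mathrm{Pe}^{-1+a}\le\delta\le\mathrm{Pe}^{-a}$ and all radii below a fixed bound,

$$
\delta-\alpha=(1+o(1))\left(\frac1\delta+\frac{\Pi+p_-}{\Pi^2p_+}\right)^{-1}+O(\mathrm{Pe}^{-k})\quad\text{for every }k. \tag{1}
$$

Here $p_\pm$ are Gaussian tails and $\Pi$ is Spitzer's escape probability for a Gaussian random walk. All three are explicit in terms of the flow in one cell. For mirror-symmetric pillars, $\alpha/\delta$ passes from $0$ to $1$ at

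$$
r_c=\left[\frac{2}{\omega_+}\left(\delta+\sqrt{\frac{2b\log \mathrm{Pe}}{\mathrm{Pe}}}\right)\right]^{1/2}, \tag{2}
$$

where $\omega_+$ is the peak wall shear and $b$ is the circulation along the separatrix.

The proof reduces the reflected diffusion to a noisy circle map. A Lyapunov function controls the time spent near a pillar, uniformly in $r$. A pathwise argument then identifies the net effect of all contacts with that pillar. An excursion decomposition gives (1).

The closest earlier work consists of model calculations and simulations. Inglis, Davis, Austin and Sturm [5] estimated the critical size without diffusion from the flux in the first lane, which corresponds to the term $\delta$ in (2). Long et al. [6] and Risbud and Drazer [7] derived locked migration directions in noiseless models. The limiting staircase in Theorem 1 is a version of their criterion. Finite-size Brownian particles were studied through the Fokker–Planck equation in [9,10].

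Heller and Bruus [8] postulated a Gaussian step between bumps and defined the critical size by requiring half of the particles to escape within one period of the array. The idea of balancing a Gaussian tail against $\delta$ is thus theirs. Here the Gaussian step and its variance are derived from the flow, and pillars passed without contact and return crossings are accounted for. We know of no earlier statement of (1) and no earlier proof of a critical-size law with diffusion.

The contributions, all for the steric model under (H), are:

1. **Directional locking with diffusion.** Theorem 1 compares $\alpha$ with an explicit staircase, uniformly in the shift and in small radii.
2. **The separation curve.** Theorem 2 proves (1).
3. **The critical radius.** Corollary 9 proves (2) and its extension to asymmetric pillars.

Section 2 describes the model. Section 3 proves the two theorems, Section 4 derives the critical radius and treats circular pillars, and Section 5 concludes.

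## 2. Mathematical Description of the Problem

**Asymptotic notation.** Put $\nu=1/\mathrm{Pe}$, $h=\nu^{1/3}$ and $\lambda=\log\mathrm{Pe}$, and assume that $\mathrm{Pe}$ is large. Constants $c,C,K$ are independent of $\nu,r,\delta$. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$. A quantity is *negligible* if it is $O(\nu^k)$ for every $k$. The distance from $y$ to $\mathbb Z$ is $\|y\|$, and $\bar\Phi$ is the standard normal tail.

### 2.1. The pillars and the Stokes flow

Let $\Lambda=\mathbb Z(1,\delta)+\mathbb Z(0,1)$ with $0\le\delta\le1$. Let $T\subset B(0,\frac12)$ be a closed topological disc with smooth boundary, and put $\Omega=\mathbb R^2\setminus(T+\Lambda)$. The periodic no-slip Stokes flow with cell average $(1,0)$ is $u=(\partial_2\psi,-\partial_1\psi)$, where

$$
\Delta^2\psi=0\ \text{ in }\Omega,\qquad \psi-x_2\ \text{ is }\Lambda\text{-periodic},\qquad \psi=|\nabla\psi|=0\ \text{ on }\partial T.
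$$

Let $d$ be the distance to the pillars. Near $T$, let $\ell$ be the counterclockwise arclength of the nearest boundary point. Then $\psi=d^2\gamma(\ell,d)$ with $\gamma$ smooth. The wall shear is $\omega=2\gamma(\cdot,0)$, and

$$
u\cdot\nabla\ell=-d\,\omega+O(d^2),\qquad u\cdot\nabla d=\tfrac12d^2\omega'+O(d^3). \tag{3}
$$

We call the flow eddy-free if the following holds.

**(H)** $u$ has no zero in $\Omega$, and $\omega$ has exactly two zeros, both simple.

The zero with $\omega'<0$ is the *front point*, and the other is the *rear point*. After the cells are identified by diffeomorphisms that fix a neighbourhood of $T$, the flow depends smoothly on $\delta$. Hence (H) is an open condition on $\delta$. Throughout Section 3, $\delta$ ranges over a compact interval on which (H) holds.

If (H) holds at $\delta=0$, a separatrix $\mathcal C$ of the unshifted flow joins the rear point of $T-(1,0)$ to the front point of $T$ (see Lemma 3). For that flow define

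$$
b=\int_{\mathcal C}|u|,\qquad \omega_\pm=\max_{\partial T}(\pm\omega),
$$

where the integral is with respect to arclength.

### 2.2. The particle and its migration slope

Let $0\le r\le r_0$, where $r_0$ is a small constant. The centre of the particle is the reflected diffusion [15]

$$
\mathrm dX=u(X)\,\mathrm dt+\sqrt{2\nu}\,\mathrm dB+\nabla d(X)\,\mathrm dL
$$

in $\Omega_r=\{x\in\overline\Omega:d\ge r\}$. Here $L$ is nondecreasing and grows only when $d=r$. The particle does not disturb the flow. The generator is $\mathcal L=u\cdot\nabla+\nu\Delta$.

By ergodicity on the compact cell, $X_t/t$ converges almost surely to a constant vector $V$. Lemma 4 will show that $V_1>0$. Put

$$
\alpha=V_2/V_1,\qquad J=\delta-\alpha .
$$

Thus $J$ is the net number of rows crossed downward per column.

On the contact curve $\Gamma_r=\{d=r\}$ around $T$ we have $\partial_d\psi=r(2\gamma+r\gamma_d)$. The bracket has one zero near the front point. Let $\psi_f=O(r^3)$ be the value of $\psi$ there. The fluxes blocked on the two sides of the pillar are

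$$
\Psi_+=\max_{\Gamma_r}\psi-\psi_f,\qquad \Psi_-=\psi_f-\min_{\Gamma_r}\psi .
$$

We have $\Psi_\pm\asymp r^2$, and $\Psi_\pm=\frac12\omega_\pm r^2(1+O(r+\delta))$ for small $\delta$. Define the nondecreasing *push map* $F$ by $F(y+1)=F(y)+1$ and

$$
F(y)=\max(y,\Psi_+)\quad(0\le y\le\tfrac12),\qquad F(y)=\min(y,-\Psi_-)\quad(-\tfrac12\le y<0).
$$

## 3. Lateral Displacement in the Pillar Array

### 3.1. The staircase and the separation curve

For $r>0$ and $t\in\mathbb R$, let $n\ge1$ be the least integer such that $-\Psi_-<nt-m\le\Psi_+$ for some $m\in\mathbb Z$. Put $\mathcal J(t)=m/n$.

**Theorem 1.** *Assume (H) on a compact interval of shifts. Uniformly for these shifts and for $0<r\le r_0$, and up to negligible terms,*

$$
\mathcal J(\delta-\nu^{1/2}\lambda^4)\le\delta-\alpha\le\mathcal J(\delta+\nu^{1/2}\lambda^4).
$$

For the second theorem put $\sigma=\sqrt{2b\nu}$, $\beta=\delta/\sigma$, and

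$$
z_\pm=\frac{\Psi_\pm\mp\delta}{\sigma},\qquad p_\pm=\bar\Phi(z_\pm),\qquad \Pi=\Pi(\beta)=\exp\Big(-\sum_{n\ge1}\frac{\bar\Phi(\beta\sqrt n)}{n}\Big).
$$

**Theorem 2.** *Assume (H) at $\delta=0$ and fix $0<a\le\frac12$. Then (1) holds as $\mathrm{Pe}\to\infty$, uniformly for $\mathrm{Pe}^{-1+a}\le\delta\le\mathrm{Pe}^{-a}$ and $0\le r\le r_0$.*

**From contacts to a separation curve.** The two terms in (1) count the columns spent between rows and on a row. A particle riding on a row touches a pillar once every $1/\Pi$ columns. Each contact is followed by a crossing with probability $p_+$. That crossing is final with probability $\Pi/(\Pi+p_-)$.

**Roadmap of the proof.** Section 3.2 straightens the streamlines, and Section 3.3 bounds the residence time in a cell. Section 3.4 describes the passage of one column. The theorems are proved in Sections 3.5 and 3.6. The straightening is in the spirit of Kolmogorov [16]. The use of $\psi$ as a slow variable follows Freidlin and Wentzell [12].

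### 3.2. Streamline coordinates

**Lemma 3.** *There is $s\in C^\infty(\overline\Omega)$, with $s-x_1$ periodic, such that $z=(s,\psi)$ maps $\Omega$ diffeomorphically onto $\mathbb R^2\setminus\Lambda$ and collapses $\partial T$ to $0$. Moreover*

$$
u\cdot\nabla s\ge cd^3,\qquad|\nabla s|\le Cd,\qquad\operatorname{dist}(z,\Lambda)\asymp d^2. \tag{4}
$$

*In $\Omega$ we have $s<0$ near the front point of $T$ and $s>0$ near its rear point.*

*Proof.* Call a planar map $d^2\Gamma(\ell,d)$ *admissible* if $\Gamma$ is smooth and $\Gamma(\cdot,0)$ is nonzero, with an argument that has positive derivative and winds once. Then $(d|\Gamma|^{1/2},\arg\Gamma)$ are coordinates on a collar of $T$. So the map sends the collar diffeomorphically onto a punctured neighbourhood of $0$.

By (H) we can write $\gamma(\ell,0)=\varrho(\ell)\sin\vartheta(\ell)$, with $\varrho>0$ smooth and $\vartheta$ an increasing circle diffeomorphism. The map $d^2(\varrho\cos\vartheta,\gamma)$ is admissible and has second component $\psi$. Use it as a chart to replace each pillar by a point. This gives a smooth surface $\mathcal M$, homeomorphic to the plane, on which $\Lambda$ acts cocompactly and $\psi$ has no critical point.

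In an invariant metric the field $\nabla\psi/|\nabla\psi|^2$ is complete, so $\mathcal M\cong\psi^{-1}(0)\times\mathbb R$. Hence each level set is a single line. Let $E_t$ be the unit-speed flow along the level sets. Flowing from one gradient line gives a diffeomorphism $\mathbb R^2\to\mathcal M$. Therefore $E_t(x)$ leaves every compact set as $t\to\infty$, locally uniformly in $x$.

Take a smooth $\tilde x_1$ on $\mathcal M$ with $\tilde x_1-x_1$ periodic. Since $(\tilde x_1,\psi)$ is proper, the periodic function $\tilde x_1\circ E_{t_0}-\tilde x_1$ has no zero when $t_0$ is large. Thus

$$
s=\frac1{t_0}\int_0^{t_0}\tilde x_1\circ E_t\,\mathrm dt+\text{const}
$$

has nonzero derivative along the level sets. The map $z:\mathcal M\to\mathbb R^2$ is a proper local diffeomorphism, hence a diffeomorphism. It preserves orientation because it commutes with $\Lambda$. Choose the constant so that $T$ is sent to $0$.

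Near $T$, the map $z$ is the composition of our chart with an orientation-preserving diffeomorphism fixing $0$. It is therefore admissible, which gives (4) and the signs of $s$. Admissibility and positivity of the Jacobian away from the pillars are open conditions. So the same $s$ serves for nearby shifts, and all bounds are uniform by compactness. ∎

### 3.3. Residence time near a pillar

**Lemma 4.** *There are a constant $K>0$ and a smooth function $\mathcal V$ on $\Omega_r$ such that*

$$
\mathcal L\mathcal V\ge d+h,\qquad\partial_d\mathcal V\ge0\ \text{ on }\partial\Omega_r,\qquad|\mathcal V-K\lambda s|\le C\lambda,\qquad\nu|\nabla\mathcal V|^2\le C .
$$

*Proof.* Put $\rho=r+h$.

**Boundary layer.** Let $g=g_0(d/h)$, where $g_0$ is smooth, nondecreasing, equal to $t^2/2$ on $[0,1]$ and constant on $[2,\infty)$. By (3),

$$
\mathcal Lg\ge h/2-Cd,\qquad\nu|\nabla g|^2\le Ch. \tag{5}
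$$

**Rear point.** In a fixed small box around it, $u\cdot\nabla d\ge cd^2$. Let $\mathcal V_{\rm rear}=\log(d^2+K_0^2h^2)$ with $K_0$ large. Diffusion contributes at least $ch/K_0^2$ to $\mathcal L\mathcal V_{\rm rear}$ when $d\le K_0h/2$. For larger $d$, advection contributes at least $cd$ and diffusion at least $-Cd/K_0^3$. Thus $\mathcal L\mathcal V_{\rm rear}\ge c(d+h)$.

**Front point.** In a fixed small box around it, $-u\cdot\nabla d\asymp d^2$. We first find a bounded function $\xi$ with $|\nabla\xi|\le C$, $|\partial_\ell\xi|\ge c$, and

$$
\mathcal L\xi=A\xi+O(\nu/\rho),\qquad A\ge cd,\qquad\xi\,\partial_d\xi\ge0\ \text{ on }\Gamma_r. \tag{6}
$$

If $r\ge h$, let $\xi_0=(\psi-\psi_f)/d^2$. On $\Gamma_r$, the function $\partial_d\xi_0=\gamma_d+2\psi_f/r^3$ is uniformly Lipschitz and vanishes where $\xi_0$ does. So $|\partial_d\xi_0|\le K_1|\xi_0|$ there. Take $\xi=e^{K_1d}\xi_0$ and shrink the box so that $K_1d\le1$. Then (6) follows from $u\cdot\nabla\psi=0$ and $|\Delta\xi|\le C/r$.

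If $r<h$, take $\xi=\gamma(\ell,hm(d/h))$, where $m$ is smooth, $m=0$ on $[0,1]$, and $m(t)=t$ for $t\ge2$. We have $u\cdot\nabla\gamma=A\gamma$ with $A=-2u\cdot\nabla d/d$. By (3), replacing $\gamma$ by $\xi$ costs $O(h^2)$. Also $\nu\Delta\xi=O(h^2)$. This proves (6).

Put $\eta=(\rho/\nu)^{1/2}e^{c_1g}\xi$ with $c_1$ small. Note that $\nabla g\ne0$ somewhere in $\Omega_r$ only if $\rho\le3h$. By (5), (6) and $\nu\le\rho^3$,

$$
\mathcal L\eta=\tilde A\eta+O(\rho),\qquad\tilde A\ge c_1\rho/2,\qquad c\rho\le\nu|\nabla\eta|^2\le C\rho+\tfrac12\tilde A\eta^2 .
$$

Let $Q$ be smooth and even, with $Q'(t)=\sinh(K_2t)$ on $[0,K_3]$, and with $tQ'(t)$ nondecreasing on $[0,\infty)$ and eventually constant. If $K_2$ is large, then $\mathcal LQ(\eta)\ge\rho$ for $|\eta|\le K_3$. For $|\eta|\ge K_3$, the inequality $Q''\ge-Q'(\eta)/\eta$ gives

$$
\mathcal LQ(\eta)\ge\eta Q'(\eta)\big(\tilde A/2-C\rho/K_3\big)\ge c\rho
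$$

if $K_3$ is large. Finally, $-\mathcal L\log((d-r)^2+\rho^2)\ge cd-C\rho$ in the box. Hence, for small $c_2$,

$$
\mathcal V_{\rm front}=Q(\eta)-c_2\log((d-r)^2+\rho^2)
$$

satisfies $\mathcal L\mathcal V_{\rm front}\ge c(d+h)$. Both local functions are $O(\lambda)$, have gradient $O(\nu^{-1/2})$, and have nonnegative $d$-derivative on $\Gamma_r$.

**Gluing.** Choose cutoffs $\zeta_{\rm front},\zeta_{\rm rear}$ supported in the boxes, equal to $1$ on smaller boxes, and independent of $d$ near the wall. We need a fixed smooth $\Theta$ such that:

- $\Theta-s$ is periodic, and $\partial_d\Theta=0$ for $d\le r_0$;
- $u\cdot\nabla\Theta\ge0$ everywhere, and $u\cdot\nabla\Theta\ge cd$ outside the smaller boxes.

Start with a function of $\ell$ that is constant on tiny arcs around the two zeros of $\omega$ and increases from front to rear elsewhere. By (3) it has the required drift in a thin collar. Cut it off in $d$ and add a large multiple of $\tilde s$. Here $\tilde s=s(1-\zeta(|z|))$ near $T$, with $\zeta$ a nonincreasing cutoff of very small support, and $\tilde s=s$ away from the pillars. Since $\partial\tilde s/\partial s\ge1-\zeta$, (4) gives the required properties when $r_0$ is small.

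For large $K$, the function $K\lambda\Theta+\zeta_{\rm front}\mathcal V_{\rm front}+\zeta_{\rm rear}\mathcal V_{\rm rear}$, with the local terms repeated periodically, has generator at least $cd-C\nu^{1/2}$. Indeed, the first term absorbs the cutoff errors $O(\lambda d)$. Add a small multiple of $g$ and multiply by a constant. ∎

By Itô's formula, $\mathcal V(X_t)-\mathcal V(X_0)$ is at least $ht$ plus a martingale with quadratic variation at most $Ct$. In particular $V_1>0$.

### 3.4. Passage of one column

Itô's formula gives $\mathrm d\psi(X)=\mathrm dM+\mathrm dI+\mathrm dP$, where

$$
\mathrm dM=\sqrt{2\nu}\,\nabla\psi\cdot\mathrm dB,\qquad \mathrm dI=\nu\Delta\psi\,\mathrm dt,\qquad \mathrm dP=\partial_d\psi\,\mathrm dL .
$$

We call $P$ the *push*. Fix $C_0$ such that the region enclosed by $\Gamma_r$ lies in $|z|\le C_0r^2$.

**Lemma 5.** *Consider a piece of trajectory from $\{s<-C_0r^2\}$ to $\{s>C_0r^2\}$ that touches no column other than the one at $s=0$. Suppose that $M+I$ oscillates by at most $\varepsilon\le1/16$ on it. Then $Y=\psi(X)-\psi_f$ satisfies*

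$$
Y_{\rm end}=F(Y_{\rm start}+O(\varepsilon))+O(\varepsilon).
$$

*If a contact occurs, then $Y_{\rm end}\in\mathbb Z+[-\Psi_--\varepsilon,\Psi_++\varepsilon]$.*

*Proof.* Translate so that $|Y_{\rm start}|\le\frac12$. At a contact with $\Gamma_r$ we have $Y\in[-\Psi_-,\Psi_+]$. On a time interval without contact, $Y$ moves by at most $\varepsilon$. So no other pillar is touched, and the last assertion follows. The first assertion also follows if $r^2\le C_1\varepsilon$. Assume from now on that $r^2>C_1\varepsilon$, with $C_1$ large.

We use three geometric facts.

- On $\Gamma_r$, the functions $\partial_d\psi$ and $\psi-\psi_f$ have the same sign, except on an arc near the rear point where $s>0$ and $|Y|\le Cr^3$. Near the front point this holds because both decrease in $\ell$ and have the same zero. Elsewhere their signs agree unless $|\gamma|\le Cr$.
- On $\{s=0\}$ we have $|Y|\ge cr^2$, by (4).
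- The path visits $\{Y\ge\Psi_+\}\cup\{Y\le-\Psi_-\}$. Indeed, in the $z$-plane the open excluded region cuts the strip $-\Psi_-<Y<\Psi_+$ into a left and a right part.

Let $t_1$ be the first time at which $|Y|\ge2\varepsilon$, and put $y'=Y(t_1)$. Then $|y'-Y_{\rm start}|\le4\varepsilon$, and $t_1$ is no later than the visits in the last two facts. Suppose that $y'>0$; the other case is symmetric.

As long as the pushes after $t_1$ are nonnegative, $Y$ cannot fall by more than $\varepsilon$. It then stays positive, and it exceeds $cr^2-\varepsilon>Cr^3$ once $s=0$ has been reached. By the first fact, a negative push never becomes possible. The third fact now gives $Y_{\rm end}\ge\max(y',\Psi_+)-\varepsilon$. Considering the last contact after $t_1$, if any, gives $Y_{\rm end}\le\max(y',\Psi_+)+\varepsilon$. ∎

We observe the particle on the sections $s=j+\theta$, with one of two choices of $\theta$:

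- the *coarse choice* $\theta=1/8$;
- the *fine choice* $\theta=\nu^{a/4}$, used when (H) holds at $0$, $r\le\theta$ and $\delta\le\theta^2$.

Start on $s=\theta$. Let $\tau_j$ be the first time at which $s=j+\theta$, and put

$$
y_j=\psi(X_{\tau_j})-j\delta-\psi_f .
$$

Then $y_j/j\to-J$ almost surely. If $M_j,I_j,P_j$ are the increments over $[\tau_j,\tau_{j+1}]$, then

$$
y_{j+1}-y_j=-\delta+M_j+I_j+P_j. \tag{7}
$$

**Proposition 6.** *Conditionally on the past at time $\tau_j$, the variable $M_j$ has mean zero, and all terms of (7) have second moments at most $\nu^{-C}$. Outside an event of negligible conditional probability, the following hold.*

*(i) We have $\int_{\tau_j}^{\tau_{j+1}}(d+h)\,\mathrm dt\le\lambda^3$, and $M+I$ oscillates by at most $\varepsilon_0:=C\nu^{1/2}\lambda^3$. Moreover*

$$
y_{j+1}=F(y_j-\delta+\varepsilon')+\varepsilon'',\qquad|\varepsilon'|,|\varepsilon''|\le\varepsilon_0 .
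$$

*(ii) For the fine choice put $\varepsilon_1=\sigma\theta^{1/5}$. If $\|y_j\|\le2\theta^2$, then $|M_j+I_j-\sigma Z_j|\le\varepsilon_1$ and*

$$
y_{j+1}=F(y_j-\delta+\sigma Z_j+\varepsilon')+\varepsilon'',\qquad|\varepsilon'|,|\varepsilon''|\le\varepsilon_1 .
$$

*In this case $P_j=0$ unless $y_{j+1}$ lies in $\mathcal B:=\mathbb Z+[-\Psi_--\varepsilon_1,\Psi_++\varepsilon_1]$. Here $Z_j$ is a standard normal variable on an enlarged probability space, independent of the past and known at time $\tau_{j+1}$.*

A step is *good* if these conclusions hold, and *bad* otherwise.

*Proof.* Translate so that the step runs from $s=\theta-1$ to $s=\theta$.

**Moments.** By the observation after Lemma 4, the duration exceeds $t\ge C\lambda/h$ with probability at most $e^{-ch^2t}$. This bounds the moments of $M_j$ and $I_j$. For $y_{j+1}-y_j$, apply Itô's formula to a smooth function that is constant near each pillar and differs periodically from $\psi$. The bound for $P_j$ follows from (7).

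**Proof of (i).** By Lemma 4, the integral of $d+h$ up to the exit from $\{-1<s<\theta\}$ has mean at most $C\lambda$, from any starting point. By the Markov property it exceeds $\lambda^3$ with probability at most $2^{-c\lambda^2}$.

In the strip $\theta/2-1\le s\le-\theta/2$ there is no contact, and $d\ge c\theta^{1/2}$. By (4), $\mathcal Le^{-ks}\le0$ there for $k=c\theta^{1/2}/\nu$. Apply Itô's formula to $e^{-ks}$, cut off in $-\theta\le s\le-\theta/2$. Within time $1/\nu$, the probability of falling back from $\theta-1$ to $\theta/2-1$, or from $-\theta$ to $-2\theta$, is at most $\nu^{-C}e^{-k\theta/2}$. This is negligible, and we discard these events.

It follows that $|I|\le C\nu^{2/3}\lambda^3$ during the step, and that $M$ has quadratic variation $2\nu\int|u|^2\mathrm dt\le C\nu\lambda^3$. The exponential martingale inequality and Lemma 5 give (i).

**Proof of (ii).** After a vertical translation, $|\psi(X)|\le C\theta^2$ throughout the step. Split the step at the first time at which $s=-\theta$.

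During the first part $d\ge c\theta^{1/2}$, so this part lasts at most $C\lambda^3\theta^{-1/2}$. On bounded sets, $\psi$ and $u$ differ by $O(\delta)$ from their unshifted versions. The unshifted $\psi$ vanishes to first order on $\mathcal C$, with gradient of order $d^2$, and $\mathcal C$ meets the walls transversally. Hence the particle stays within $C\theta$ of $\mathcal C$. It starts and ends within $C\theta^{1/2}$ of the endpoints of $\mathcal C$.

Extend the primitive of $|u|$ along $\mathcal C$ to a fixed smooth function $S$ on the plane. Along the path, $u\cdot\nabla S=|u|^2+O(\theta)$. Itô's formula for $S$ gives, outside a negligible event,

$$
\int|u|^2\,\mathrm dt=b+O(\lambda^3\theta^{1/2})
$$

over the first part.

During the second part $|z|\le3\theta$, so $|u|^2\le C\theta^{1/2}d$. This part adds only $O(\lambda^3\theta^{1/2})$ to the integral.

Write $M$ on this step as a time-changed Brownian motion, continued independently after the step ends. Let $\sigma Z_j$ be the value of that Brownian motion at time $\sigma^2$. Outside a negligible event, $M+I$ stays within $C\sigma\theta^{1/4}\lambda^3$ of $\sigma Z_j$ throughout the second part. Apply Lemma 5 to that part. ∎

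For a sequence of random variables $A_j$, let $\langle A\rangle$ be a fixed Banach limit of $n^{-1}\sum_{j<n}\mathbb EA_j$. The *frequency* of a type of step is this average of its indicator. The moment bound gives $\langle y_{j+1}-y_j\rangle=-J$, so that

$$
\delta-J=\langle I\rangle+\langle P\rangle. \tag{8}
$$

By Cauchy–Schwarz, bad steps contribute negligibly to these averages.

### 3.5. Proof of the staircase bound

*Proof of Theorem 1.* The map $G_t(y)=F(y-t)$ is nondecreasing and commutes with integer translations. So all its orbits have the same mean speed and stay within distance $1$ of uniform motion. We show that this speed is $-\mathcal J(t)$.

Let $m,n$ be as in the definition of $\mathcal J$. Write $e_i$ for a representative of $it$ modulo $1$, with $e_n=nt-m$, and put $\Psi=\Psi_++\Psi_-$. Suppose that $0\le e_n\le\Psi_+$, and start the orbit at $\Psi_+$. If it is not moved by $F$ before step $n$, then $G_t^n(\Psi_+)=\Psi_+-m$.

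Otherwise it is first moved at a step $i<n$ with $e_i\in(0,\Psi)$. Minimality of $n$ forces $e_i>\Psi_+$, so the orbit is sent to $-\Psi_-$ modulo $1$. It is next moved after $i'$ further steps, where $i'$ is least with $e_{i'}\in(-\Psi,0)$.

Since $e_n-e_i\in(-\Psi,0)$, we have $i'\le n-i$. Minimality then forces $e_{i'}\le-\Psi_-$, so the orbit returns to $\Psi_+$ modulo $1$. Also $e_i+e_{i'}\in(-\Psi_-,\Psi_+)$, whence $i+i'=n$. Again $G_t^n(\Psi_+)=\Psi_+-m$. If $e_n<0$, the same argument applies to the orbit of $-\Psi_-$.

On a good step, Proposition 6(i) with the coarse choice gives

$$
y_{j+1}-\varepsilon_0\le G_{\delta-2\varepsilon_0}(y_j-\varepsilon_0),\qquad y_{j+1}+\varepsilon_0\ge G_{\delta+2\varepsilon_0}(y_j+\varepsilon_0).
$$

Over a run of $N$ good steps, the decrease of $y$ therefore lies between $N\mathcal J(\delta-2\varepsilon_0)-1$ and $N\mathcal J(\delta+2\varepsilon_0)+1$. Runs end with negligible frequency, and $\mathcal J$ is nondecreasing. The theorem follows. ∎

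### 3.6. Proof of the separation curve

It suffices to prove (1) along a subsequence of any admissible sequence of parameters. So we may assume that $\beta$ converges in $[0,\infty]$. Put $w=\delta+\sigma$.

If $\Psi_+\ge w\lambda^5$, Theorem 1 shows that $J$ is negligible. So is $p_+$, and (1) holds. We therefore assume $\Psi_\pm\le Cw\lambda^5$ and make the fine choice of $\theta$. Then $w\lambda^6=o(\theta^2)$, and $|P_j|\le Cw\lambda^5$ on good steps.

**Gaussian walks.** We use the following facts for the walk with $N(-\beta,1)$ steps ([13, Chapters XII and XVIII], [14]).

- Started at $0$, it stays negative forever with probability $\Pi$. Started at $-x\le0$, it does so with probability between $\Pi$ and $C(1+x)\Pi$.
- Started at $0$, its first negative value has mean $-\beta/\Pi$. For $\beta=0$ this mean is $-1/\sqrt2$.
- The function $\Pi$ is continuous, with $\Pi\sim\sqrt2\beta$ at $0$ and $\Pi\to1$ at infinity.

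In particular,

$$
\Pi\asymp\delta/w,\qquad w/\Pi\le C\nu^a. \tag{9}
$$

Shifting the argument of $\bar\Phi$ by $O(\varepsilon_1/\sigma)$ changes its value by a factor $1+o(1)$ plus a negligible term. We use this without further comment.

**The Itô drift.** If $\beta\ge\theta^{1/10}$, then $|I_j|\le C\nu^{2/3}\lambda^3=o(\delta)$ on good steps, and $\varepsilon_1=o(\delta)$.

If $\beta<\theta^{1/10}$, we use instead

$$
|I_j|\le\nu q(y_j),\qquad q(y)=\lambda^4(\|y\|+\sigma\lambda^6)^{-3/4}.
$$

For $\|y_j\|\le\sigma\lambda^6$ this follows from $|I_j|\le C\nu^{2/3}\lambda^3$. Otherwise there is no contact and $d^2\ge c\|y_j\|$ during the step, which therefore lasts at most $C\lambda^3\|y_j\|^{-1/2}$. Note that $\int_{-2\theta^2}^{2\theta^2}q=o(1)$, and that $\nu q=o(\delta)$ for $\|y\|\ge\theta^2/4$.

In this second case put $k_0=\delta/(b\nu)$. Suppose that $\|y_j\|\le\theta^2$, and that on the range of one good step $0<\phi'\le2$ and $\phi''=(A_1+A_2q)\phi'$, with $|A_1|\le2k_0$ and $|A_2|\le2/b$. Both $q$ and $\phi'$ vary by a factor $1+o(1)$ on this range. By Taylor's formula, the conditional mean increment of $\phi$ over a good step, with the push omitted, is

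$$
\phi'(y_j)\big[-\delta+b\nu A_1+(bA_2+\vartheta)\nu q(y_j)+o(\delta+\nu q(y_j))\big],\qquad|\vartheta|\le1, \tag{10}
$$

up to a negligible term.

A *descent* is a passage of $(y_j)$ from above to below one of the intervals $[k-\theta^2,k-\theta^2/2]$, $k\in\mathbb Z$. A *climb* is a passage in the opposite direction.

**Lemma 7.** *(a) Stop the sequence at its first push, at its first bad step, or when it has moved by $2$. The expected number of steps is $O(1/\delta)$.*

*(b) Climbs have negligible frequency. Hence, up to a negligible term, $J$ is the frequency of descents.*

*(c) $\langle|I|\rangle=o(\delta+\langle|P|\rangle)$.*

*Proof.* (a) If $\beta\ge\theta^{1/10}$, the unpushed increments have mean at most $-\delta/2$. Otherwise take $\phi''=-(2/b)q\phi'$ on $\{\|y\|\le2\theta^2\}$ and $\phi''=0$ elsewhere, with $\phi'=1+o(1)$ on the relevant interval. By (10) and concavity, $\phi$ decreases in mean by at least $\delta/4$ per step. In both cases optional stopping gives (a).

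(b) Consider a climb of $n$ good steps, counted from the last position below the interval. It involves no push, and $|I_j|\le\delta/2$. So $\sum M_j\ge(\theta^2+n\delta)/2$, while the quadratic variation is at most $Cn\nu\lambda^3$. From a given starting step, the probability that this happens for some $n$ is at most $\exp(-c\delta\theta^2/(\nu\lambda^3))$, which is negligible. Finally, $y_0-y_n$ is the number of descents minus the number of climbs, up to $O(1)$.

(c) We may assume $\beta<\theta^{1/10}$. Let $\phi$ be periodic, with $\phi''$ equal to $q1_{\{\|y\|\le2\theta^2\}}$ minus its mean. Then $\phi'=o(1)$ and $\phi''\ge-o(1)$. Expanding $\langle\phi(y_{j+1})-\phi(y_j)\rangle=0$ gives

$$
\nu\langle q1_{\{\|y\|\le\theta^2\}}\rangle=o\big(\delta+\nu\langle q\rangle+\langle|P|\rangle+\varepsilon_0^2\big).
$$

Since $\varepsilon_0^2\le\delta$ and $\nu q=o(\delta)$ elsewhere, (c) follows. ∎

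By (a) and the proof of (b), bad steps and climbs have negligible probability in each of the stopped runs considered below.

We will also use a *truncation principle*. Let a run stop at step $N$. Suppose that a nonnegative quantity collected at each step has conditional mean at most $B$ times the conditional probability of stopping at that step. Then the total collected after step $n$ has mean at most $B\,\mathbb P(N>n)$. For fixed $n$, the first $n$ steps follow the Gaussian walk within $O(n\varepsilon_1)=o(\sigma)$. The principle applies to overshoots, because

$$
\mathbb E(Z-x)_+\le C(1+x_-)\bar\Phi(x) \tag{11}
$$

for a standard normal $Z$.

**Lemma 8.** *Let $x_0=y_j+\Psi_-\in[-w\lambda^4,\varepsilon_1]$. Say that the sequence departs if it reaches $(-\infty,-\theta^2]$ before any later visit to $[-\Psi_--\varepsilon_1,\infty)$. The conditional probability of departure lies between $c\Pi$ and $C\lambda^4\Pi$. It is asymptotic to $\Pi$ if $|x_0|\le\varepsilon_1$.*

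*Proof.* If $\beta\ge\theta^{1/10}$, Proposition 6(ii) places the run between two Gaussian walks with drifts $-\delta\pm O(\varepsilon_1)=-\delta(1+o(1))$. These walks return from depth $\theta^2/2$ with negligible probability. The claim follows from the facts listed above.

Otherwise fix a small $\eta>0$ and use (10) with $A_1=(1\pm\eta)k_0$ and $A_2=\pm2/b$. Normalize by $\phi(-\Psi_-)=0$ and $\phi'(-\Psi_-)=1$. This gives a submartingale and a supermartingale, up to negligible errors.

At a departure, $\phi\sim-1/((1\pm\eta)k_0)$, because $k_0\theta^2\to\infty$. Within $C\sigma\lambda^4$ of $-\Psi_-$ we have $\phi(y)\sim y+\Psi_-$. Let $x_N\ge-C\varepsilon_1$ be the unpushed value of $y+\Psi_-$ at a return. Optional stopping, followed by $\eta\to0$, gives

$$
\mathbb P(\text{departure})=(1+o(1))\,k_0\big(\mathbb E[x_N;\text{return}]-x_0\big)+o(k_0\sigma).
$$

By (11), the expectation is at most $C\sigma$. If $x_0\ge-\sigma$, the first step alone shows that it is at least $c\sigma$. If $|x_0|\le\varepsilon_1$, the truncation principle shows that it is asymptotic to the value $\sigma/\sqrt2$ for the driftless walk. Since $k_0\sigma=2\beta$, the lemma follows. ∎

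*Proof of Theorem 2.* All relations between frequencies below hold up to negligible terms.

**Case 1: $z_+\le(a\lambda/2)^{1/2}$.** Suppose $y_j\in\mathcal B$ and translate it next to $0$. With probability at least $\nu^{a/3}$, the next argument of $F$ is negative. Then $y_{j+1}$ satisfies the hypothesis of Lemma 8, and a departure follows with probability at least $c\Pi$.

Each descent arises in this way from at most two indices $j$. By Lemma 7(b), visits to $\mathcal B$ have frequency at most $C\nu^{-a/3}J/\Pi$. By (9), $\langle|P|\rangle=o(J)$. Now (8) and Lemma 7(c) give $J\sim\delta$. This agrees with (1), because $\delta(\Pi+p_-)/(\Pi^2p_+)\le C\nu^{2a/3}$.

**Case 2: $z_+>(a\lambda/2)^{1/2}$.** Now $\Psi_\pm/\sigma\ge c\lambda^{1/2}$, so $p_\pm\le\nu^c$. A step is a *crossing* if it changes $\lfloor y\rfloor$. It is an *encounter* if it is a crossing or ends in $\mathcal B$. Cut the sequence at its encounters into excursions. An excursion is *upper* or *lower* according as it starts above or below the nearest integer. Let $n_+$ and $n_-$ be their frequencies.

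Call an excursion *regular* if it starts within $\varepsilon_1$ of $\Psi_+$ or $-\Psi_-$, modulo $1$. An irregular start requires a crossing that overshoots the whole excluded interval. We have

$$
\bar\Phi(z+x)\le\bar\Phi(z)\,e^{-zx-x^2/2}\qquad(z,x\ge0). \tag{12}
$$

So the conditional probability of such a step is at most $\nu^c$ times that of a crossing. Thus only a fraction $O(\nu^c)$ of the excursions of either kind is irregular.

*Upper excursions.* Put $W=(y-\Psi_+)/\sigma$. To within a factor $1+o(1)$, the next step ends the excursion with probability $\bar\Phi(W-\beta)$ and is a crossing with probability $\bar\Phi(W+z_+)$. By (12), the ratio of the second probability to the first is at most $Cp_+e^{-(z_+-1)W_+}$.

Hence every upper excursion ends in a crossing with probability $O(p_+)$. For a regular excursion, the first step contributes $(1+o(1))p_+$. Each fixed later step contributes $o(p_+)$, since $z_+\to\infty$ and $W$ does not concentrate at $0$. The steps after the $n$th contribute at most $Cp_+\mathbb P(N>n)$, and $N$ is tight by comparison with the Gaussian walk. So the crossing probability is asymptotic to $p_+$.

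If there is no crossing, the final push is $\sigma(\beta-W-Z)_++O(\varepsilon_1)$. Crossings contribute only $O(p_+w\lambda^5)=o(w)$ to the mean push. By (11) and the truncation principle, the mean absolute push is always $O(w)$. For a regular excursion the mean push is asymptotic to $\sigma\beta/\Pi=\delta/\Pi$.

*Lower excursions.* Put $W=-(y+\Psi_-)/\sigma$. The one-step probabilities of an encounter and of an upward crossing are now $\bar\Phi(W+\beta)$ and $\bar\Phi(W+z_-)$. If $\beta\to0$, the preceding argument gives an upward crossing probability $O(p_-)$, asymptotic to $p_-$ for a regular excursion. If $\beta\ge c$, then (12) shows that both this probability and $p_-$ are $o(1)=o(\Pi)$. In either case, upward crossings have frequency $n_-(p_-+o(p_-+\Pi))$.

An excursion that departs ends at the next row below. By the bound used for upper excursions, it crosses that row with probability $O(p_+)=o(1)$.

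*Balance.* Descents correspond to departing lower excursions. By Lemmas 7(b) and 8,

$$
J=(1+o(1))\,\Pi n_-. \tag{13}
$$

Also, $J$ is the frequency of downward crossings minus that of upward crossings. Together with (13), this gives

$$
n_+p_+=(1+o(1))\,J\,(1+p_-/\Pi). \tag{14}
$$

Lower excursions contribute at most $Cw\lambda^5n_-=o(J)$ to $\langle|P|\rangle$, by (9) and (13). Therefore (8) and Lemma 7(c) give

$$
(1+o(1))\,\delta=(1+o(1))\,J+(1+o(1))\,n_+\delta/\Pi .
$$

Multiply by $\Pi p_+/\delta$ and insert (14):

$$
\Pi p_+=(1+o(1))\,J\left(\frac{\Pi p_+}{\delta}+1+\frac{p_-}{\Pi}\right).
$$

This is (1). ∎

## 4. The Critical Radius

### 4.1. A sharp threshold

Put $\mu=\omega_-/\omega_+$ and

$$
\mathcal A=\min\left\{\log\mathrm{Pe},\ \frac{2\log(\delta\,\mathrm{Pe})}{(1-\mu^2)_+}\right\},\qquad r_c^2=\frac2{\omega_+}\left(\delta+\sqrt{\frac{2b\mathcal A}{\mathrm{Pe}}}\right),
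$$

where division by zero gives $+\infty$. We have $\mathcal A=\log\mathrm{Pe}$ whenever $\delta\ge\mathrm{Pe}^{-1/2}$ or $\mu\ge1$. In particular this holds for pillars symmetric under $x_2\mapsto-x_2$, for which $\mu=1$.

**Corollary 9.** *Assume (H) at $\delta=0$, and fix $a,\eta\in(0,\frac14)$. Let $\mathrm{Pe}\to\infty$ and $\delta\to0$ with $\delta\ge\mathrm{Pe}^{-1+a}$. Then, uniformly in $r$,*

$$
\alpha/\delta\to0\quad\text{for }0\le r\le(1-\eta)r_c,\qquad\alpha/\delta\to1\quad\text{for }(1+\eta)r_c\le r\le r_0 .
$$

*Proof.* In the two ranges of $r$, the flux $\Psi_+$ is eventually at most $1-\eta$ times, respectively at least $1+\eta$ times, $\delta+\sigma\sqrt{\mathcal A}$. Put $R=\delta(\Pi+p_-)/(\Pi^2p_+)$. Where Theorem 2 applies, it gives $\alpha/\delta=R/(1+R)+o(1)$. Pass to a subsequence in one of three regimes.

First suppose $\delta=O(\sigma\sqrt\lambda)$. We may assume that $\delta=\mathrm{Pe}^{-1/2-t+o(1)}$ with $0\le t<\frac12$, and that $\max(z_+,0)^2/(2\lambda)\to x$. If $x=\infty$, then $R\to\infty$. Otherwise

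$$
\Pi=\mathrm{Pe}^{-t+o(1)},\qquad p_+=\mathrm{Pe}^{-x+o(1)},\qquad\Pi+p_-=\mathrm{Pe}^{-\min(t,\mu^2x)+o(1)}.
$$

Hence

$$
\frac{\log R}{\lambda}\to\max\{x-\tfrac12,\ (1-\mu^2)x-\tfrac12+t\}.
$$

This limit has the sign of $2x-\lim\mathcal A/\lambda$, as required.

Next suppose $\delta/(\sigma\sqrt\lambda)\to\infty$ and $\delta\le\mathrm{Pe}^{-1/4}$. Then $\Pi\to1$. Below the threshold $p_+\to1$, so $R\to0$. Above it $p_+$ is negligible, so $R\to\infty$.

Finally suppose $\delta>\mathrm{Pe}^{-1/4}$, and use Theorem 1 with $t=\delta\pm\nu^{1/2}\lambda^4\sim\delta$. Above the threshold, $\mathcal J(t)=0$. Below it, $\Psi_+<t$ forces $m\ne0$. Then $n\ge c/\delta$ and $|\mathcal J(t)-t|\le C\delta^2$. For $r=0$ the map $F$ is the identity, and the proof of Theorem 1 applies with $\mathcal J(t)=t$. ∎

**Remark 1 (The diffusion limit).** For symmetric pillars, reducing the shift lowers $r_c$ only as far as

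$$
r_*=\left(\frac{8b}{\omega_+^2}\,\frac{\log\mathrm{Pe}}{\mathrm{Pe}}\right)^{1/4}.
$$

For $\mathrm{Pe}^{-1+a}\le\delta\le\mathrm{Pe}^{-1/2}$, let $r_{1/2}\sim r_*$ be a radius at which $R=1$. At $r=r_{1/2}(1+t/(2\log\mathrm{Pe}))$, the quantity $z_+^2/2$ has increased by $t+o(1)$, while $p_-=o(\Pi)$. Hence $\alpha/\delta\to1/(1+e^{-t})$. At the diffusion limit, the relative width of the transition is therefore of order $1/\log\mathrm{Pe}$.

**Remark 2 (Asymmetric pillars).** If $\mu<1$ and $\delta$ is small enough, return crossings lower $\mathcal A$. This is a finite-size form of the rectification of diffusion by asymmetric obstacles proposed in [11].

### 4.2. Circular pillars

**Proposition 10.** *There is $\kappa_0>0$ such that (H) holds for $T=\overline B(0,\kappa)$, for all $\kappa\le\kappa_0$ and all $\delta\in[0,1]$.*

*Proof.* We follow Hasimoto's approximation [17]. Let $\mathbf K$ be $4\pi$ times the gradient of the periodic Green function of $\Delta^2$. It is biharmonic off $\Lambda$. Near $0$ it equals $x\log|x|+Hx$ plus a smooth odd remainder of order $|x|^3$, for a bounded matrix $H$.

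Define the vector $f$ by $(0,1)+H^\top f=(\log(1/\kappa)-\frac12)f$, so that $|f|\sim1/\log(1/\kappa)$. Put

$$
\psi^0=x_2+f\cdot\big(\mathbf K+\tfrac14\kappa^2\Delta\mathbf K\big).
$$

Near the origin,

$$
\psi^0=(f\cdot x)\left(\log\frac{|x|}{\kappa}-\frac12+\frac{\kappa^2}{2|x|^2}\right)+E,
$$

where $E$ is smooth and $|\nabla^iE|\le C_i|f||x|^{3-i}$ for $|x|\ge\kappa$. The first term vanishes to second order on $\partial T$.

The difference $v=\psi-\psi^0$ is periodic and biharmonic in $\Omega$, with the Cauchy data of $-E$. It minimizes $\|\nabla^2v\|_{L^2}$ over the cell among functions with these data. Comparison with a cutoff of $-E$ at scale $\kappa$ gives $\|\nabla^2v\|_{L^2}\le C|f|\kappa^2$.

Extend $v$ by $-E$ into $T$. Poincaré's inequality on the torus gives the same bound for $\|\nabla v\|_{L^2}$. Local elliptic estimates at scale $\kappa$ then give $|\nabla^iv|\le C_i|f|\kappa^{2-i}$ in $\Omega$ for $i\ge1$.

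Consequently $\psi(\kappa\,\cdot)/(\kappa|f|)$ converges smoothly on the annulus $1\le t\le2$, in polar coordinates $(t,\vartheta)$, to

$$
G(t)\sin\vartheta,\qquad G(t)=t\log t-\frac t2+\frac1{2t}.
$$

The convergence persists after division by $(t-1)^2$. Since $G''(1)=2$ and $G,G'>0$ for $t>1$, the wall shear has exactly two simple zeros, and $u\ne0$ for $\kappa<|x|\le2\kappa$.

For $2\kappa\le|x|\le c$, with $c$ small, the gradient of the first term is at least $c'|f|$ and dominates $\nabla E+\nabla v$. In the rest of the cell, $\nabla\psi=(0,1)+O(|f|)$. All bounds are uniform in $\delta$. ∎

## 5. Conclusion

For the steric model in an eddy-free planar array, the migration of small Brownian particles at large Péclet number is determined by the flow in one cell. For small shifts, the blocked fluxes $\Psi_\pm$ and the circulation $b$ give the separation curve (1). The critical radius requires only $b$ and the peak wall shears $\omega_\pm$ of the unshifted array. These are outputs of a Stokes solver such as that of [1].

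The results do not include hydrodynamic interaction between the particle and the pillars, recirculating flows, or three-dimensional channels. Hypothesis (H) is proved here only for thin circular pillars. For other geometries it has to be checked on the cell flow.

## References

1. Q. Xin, Y. Xie, C.-S. Zhang, S. Gong, J. Xu, Uniform inf-sup norm equivalence and robust operator preconditioning for Stokes flow in tight domains with periodic pillars, arXiv:2609.06999.
2. Q. Xin, Y. Xie, S. Gong, A geometry-robust Nečas-type inequality for Stokes preconditioning, arXiv:2611.11442.
3. L. R. Huang, E. C. Cox, R. H. Austin, J. C. Sturm, Continuous particle separation through deterministic lateral displacement, Science 304 (2004) 987–990.
4. B. H. Wunsch et al., Nanoscale lateral displacement arrays for the separation of exosomes and colloids down to 20 nm, Nat. Nanotechnol. 11 (2016) 936–940.
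5. D. W. Inglis, J. A. Davis, R. H. Austin, J. C. Sturm, Critical particle size for fractionation by deterministic lateral displacement, Lab Chip 6 (2006) 655–658.
6. B. R. Long, M. Heller, J. P. Beech, H. Linke, H. Bruus, J. O. Tegenfeldt, Multi-directional sorting modes in deterministic lateral displacement devices, arXiv:0807.4168.
7. S. R. Risbud, G. Drazer, Directional locking in deterministic lateral displacement microfluidic separation systems, arXiv:1404.1249.
8. M. Heller, H. Bruus, A theoretical analysis of the resolution due to diffusion and size-dispersion of particles in deterministic lateral displacement devices, arXiv:0711.0347.
9. Z. Li, G. Drazer, Separation of suspended particles by arrays of obstacles in microfluidic devices, arXiv:cond-mat/0606732.
10. J. Herrmann, M. Karweit, G. Drazer, Separation of suspended particles in microfluidic systems by directional-locking in periodic fields, arXiv:0904.2538.
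11. T. A. J. Duke, R. H. Austin, Phys. Rev. Lett. 80 (1998) 1552; D. Ertaş, Phys. Rev. Lett. 80 (1998) 1548.
12. M. I. Freidlin, A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.
13. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
14. J. T. Chang, Y. Peres, Ladder heights, Gaussian random walks and the Riemann zeta function, Ann. Probab. 25 (1997) 787–802.
15. P.-L. Lions, A.-S. Sznitman, Stochastic differential equations with reflecting boundary conditions, Comm. Pure Appl. Math. 37 (1984) 511–537.
16. A. N. Kolmogorov, On dynamical systems with an integral invariant on the torus, Dokl. Akad. Nauk SSSR 93 (1953) 763–766.
17. H. Hasimoto, On the periodic fundamental solutions of the Stokes equations and their application to viscous flow past a cubic array of spheres, J. Fluid Mech. 5 (1959) 317–328.
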